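# Toll Exemptions in Bilevel Traffic Management: A Complexity Classification

Claude

*Autonomous unpublished manuscript*

The Minty parameterization of the bilevel traffic management model of Patriksson and Rockafellar (2002) requires an unrestricted toll on every link. We ask which links can be exempted from tolling before the model becomes intractable. We answer this for fixed demands, separable affine travel times with nonnegative coefficients, the total travel time objective, and tolls of either sign on the remaining links.

Call the exempt subnetwork $H$ *thin* if, after parallel links are merged, it is a forest or its only cycle is a directed one. For every fixed thin $H$, optimal tolls can be found, and stationarity can be tested, in polynomial time. For every other fixed $H$, testing stationarity is coNP-complete. Approximating the optimal value within a constant factor below $4/3$ is then NP-hard, even with two origins. Three exempt links can suffice. With a single origin, both problems are polynomial for every fixed cyclomatic number of $H$, and optimization is W[1]-hard with respect to that number.

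## 1. Introduction

A road authority that can charge for almost all of its network will usually still have to leave a few streets alone. They may belong to another jurisdiction, or the residents may have been promised free access. One would expect a handful of such exemptions to make little difference to the computation of good tolls.

The model of Patriksson and Rockafellar (2002) gives a reason for doubt. It treats the authority as the leader of a Stackelberg game, and adds a toll vector $\beta$ to the travel costs. Because $\beta$ is unconstrained, the pairs of tolls and equilibrium flows can be parameterized by a single free vector. The authors build a descent method on this parameterization, and suggest handling restrictions on $\beta$ by penalties. This leaves open how much of the freedom in $\beta$ is actually needed.

We therefore fix the subnetwork $H$ on which $\beta$ must vanish, and let the rest of the network be arbitrary. We study two tasks. One is to find optimal tolls. The other is to decide whether given tolls are stationary, which an exact descent method must do in order to stop.

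The two tasks have the same boundary of tractability. A forest of any size can be exempted, and so can a forest with one directed cycle. A triangle consisting of a direct link and a two-link detour already makes both tasks hard, as does a pair of two-way streets. Theorem 10 classifies every $H$. We begin with the equilibrium model.

## 2. Wardrop Equilibrium

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed network without loops; parallel links are allowed. Each origin-destination (OD) pair $k$ in a nonempty set $\mathcal C$ has a positive demand and is joined by a *route*, that is, a simple directed path. With $A$ the node-link incidence matrix and $d_k$ the demand vector of pair $k$, the feasible link flows form the polyhedron

$$F:=\Big\{\sum_{k\in\mathcal C}f_k\ \Big|\ f_k\ge0,\ Af_k=d_k\Big\}.$$

The travel time $t_a(f_a)$ on link $a$ is affine with nonnegative coefficients. All data are rational.

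For a cost vector $u$, let $F(u)$ be the set of minimizers of $u^{\mathrm T}y$ over $y\in F$. Thus $f\in F(u)$ means that $-u$ lies in the normal cone $N_F(f)$. Decompose $f$ into flows on routes and on directed cycles. Then $f\in F(u)$ if and only if no directed cycle has negative cost, the cycles used have zero cost, and the routes used are shortest. Given tolls $\beta$, the flow $f$ is a *Wardrop equilibrium* if $f\in F(t(f)+\beta)$.

We write $u(P)$ for the cost of a set $P$ of links, $u(i,j)$ for the cost of the link $(i,j)$, and $\operatorname{dist}(i,j)$ for the shortest distance under $u$. The part of a route $P$ from $i$ to $j$ is $P[i,j]$.

Since $F$ is polyhedral, it has finitely many normal cones, and

$$N_F(f')\subseteq N_F(f)\ \text{ for $f'$ near $f\in F$},\qquad F(u')\subseteq F(u)\ \text{ for $u'$ near $u$}.\tag{1}$$

## 3. A Stackelberg Model with Exempt Links

### 3.1. The Mathematical Model

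Let $U\subseteq\mathcal A$ be the set of *exempt* links, and let $H$ be the subnetwork that they form. The problem is to

**[MPEC-$U$]**

$$\begin{aligned}\text{minimize}\quad&T(f):=t(f)^{\mathrm T}f\\ \text{subject to}\quad&\beta_a=0,\quad a\in U,\\&-t(f)-\beta\in N_F(f).\end{aligned}$$

As in Patriksson and Rockafellar (2002), tolls may be negative, and the optimistic convention applies if equilibria are not unique.

The feasible set is a finite union of polyhedra, and $T$ is a convex quadratic function that is nonnegative on $F$. The optimal value $T^*$ is therefore attained. A feasible pair $(\beta,f)$ is *stationary* if $\nabla T(f)^{\mathrm T}\delta f\ge0$ for every $(\delta\beta,\delta f)$ tangent to the feasible set. By polyhedrality and convexity, this is the same as local optimality.

The untolled equilibrium has total travel time at most $\frac43\min_FT$ (Roughgarden and Tardos 2002). Zero tolls thus always give a $4/3$-approximation.

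### 3.2. Enforceable Flows

Call $f$ *enforceable* if $(\beta,f)$ is feasible for some $\beta$.

**Lemma 1 (Enforceability and Stationarity).**

(a) *A flow $f\in F$ is enforceable if and only if $t(f)^{\mathrm T}(y-f)\ge0$ for every $y\in F$ that agrees with $f$ outside $U$.*

(b) *Let $(\beta,f)$ be feasible and $u:=t(f)+\beta$. Then $(\beta,f)$ is stationary if and only if $f$ locally minimizes $T$ over the enforceable flows in $F(u)$.*

**Proof.** (a) Consider the linear program of minimizing $t(f)^{\mathrm T}y$ over $y\in F$ subject to $y_a=f_a$, $a\notin U$. The flow $f$ solves it precisely when these equations have Lagrange multipliers at $f$. Such multipliers are enforcing tolls.

(b) By (1), every feasible pair $(\beta',f')$ near $(\beta,f)$ has $f'\in F(u)$. Conversely, let $f'\in F(u)$ be enforceable. The cone $-N_F(f')$ contains $u$, and it also contains a vector that equals $t(f')$ on $U$. By the error bound of Hoffman (1952), such a vector $u'$ can be chosen with

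$$\|u'-u\|\le\gamma\|t(f')-t(f)\|.$$

The constant $\gamma$ is independent of $f'$, because there are only finitely many cones. Hence the enforcing tolls $u'-t(f')$ tend to $\beta$ as $f'\to f$. □

Suppose that a set of flows is given as a finite union of polyhedra $X$, each described by a linear system, possibly with auxiliary variables. Then $f$ locally minimizes $T$ over the part of that set in $F(u)$ if and only if

$$\min\{\nabla T(f)^{\mathrm T}(y-f)\mid y\in X\cap F(u)\}=0\quad\text{for each $X$ containing $f$}.\tag{2}$$

Each of these conditions is a linear program.

The enforceable flows always form such a union. To obtain one piece, choose for each OD pair the links that it may use, and require its reduced costs to be zero there and nonnegative elsewhere. A piece that violates (2) certifies nonstationarity, so the stationarity test belongs to coNP.

### 3.3. Instances

A *bundle* is a maximal set of exempt links with the same tail and the same head. Let $\widetilde H$ be obtained from $H$ by replacing each bundle with one link. Cycles are understood in the undirected sense unless they are called directed; two opposite links form a directed cycle. We call $H$ **thin** if $\widetilde H$ has no cycle, or has exactly one cycle and that cycle is directed.

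**Example 2 (Thin Subnetworks).** A tree of one-way streets is thin. So is a one-way ring road with such trees attached, and so is a tree with exactly one two-way street.

**Example 3 (Two Obstructions).** Two two-way streets do not form a thin subnetwork. Nor does the triangle $(s,v),(s,w),(w,v)$. To see the difficulty with the triangle, suppose that one group of travellers uses $(s,w)$, another uses $(w,v)$, and $(s,v)$ is faster than the detour. If the two groups meet again downstream, the first can improve by taking $(s,v)$ and then following the second. The tolls must therefore keep the groups apart throughout the rest of the network.

**Lemma 4 (Obstructions).** *If $H$ is not thin, it contains*

(I) *a cycle through at least three nodes that is not directed, or*

(II) *two directed cycles with at most one node in common.*

**Proof.** Cycles of length two in $\widetilde H$ are directed. If (I) fails, $\widetilde H$ therefore has at least two cycles, and all its cycles are directed. Two distinct cycles with two common nodes would contain three internally disjoint paths with the same ends. The three cycles formed by these paths cannot all be directed. Hence (II) holds. □

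## 4. Thin Subnetworks

### 4.1. Forests and the Minty Parameterization

For $U=\varnothing$, Patriksson and Rockafellar (2002) describe the feasible pairs as $(\Psi(\hat f),\operatorname{Proj}_F(\hat f))$, where $\hat f$ is free and

$$\Psi(\hat f):=\operatorname{Proj}_F(\hat f)-\hat f-t(\operatorname{Proj}_F(\hat f)).$$

This description extends to forests. A *tension* is a vector of the form $A^{\mathrm T}\pi$. Its inner product with $f$ is constant on $F$, so adding it to the tolls does not change the equilibria. If $H$ is a forest, a linear map $R$ extends every vector on $U$ to a tension. The feasible pairs of [MPEC-$U$] are then exactly

$$\big(\Psi(\hat f)-R\Psi_U(\hat f),\ \operatorname{Proj}_F(\hat f)\big),\qquad \hat f\in\Re^{|\mathcal A|}.$$

### 4.2. Bundles and a Directed Cycle

Let $H$ be thin, and let $C$ be the set of bundles on its cycle; $C$ may be empty. For a flow $f$ and a bundle $B$, let $f(B)$ be the total flow in $B$, and put

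$$\tau_B(f):=\min_{a\in B}t_a(f_a),\qquad \tau(f):=\sum_{B\in C}\tau_B(f).$$

Call $f\in F$ *balanced* if, in each bundle, it uses only links of time $\tau_B(f)$. Redistributing flow within a bundle preserves membership in $F$.

If $y\in F$ agrees with $f$ outside $U$, then $y-f$ is a circulation in $H$. Hence $y(B)-f(B)$ vanishes for $B\notin C$ and has a common value for $B\in C$. We call this value the *shift* from $f$ to $y$, and take it to be zero if $C$ is empty.

**Lemma 5 (Balanced Flows).** *Let $H$ be thin.*

(a) *Every enforceable flow is balanced.*

(b) *A balanced flow $f$ is enforceable if $\tau(f)=0$ or if $f$ admits no negative shift.*

(c) *For every balanced $f$ there is an enforceable $f^\downarrow\le f$ that agrees with $f$ outside $U$ and realizes the least possible shift.*

**Proof.** (a) Otherwise, moving flow to a faster link of the same bundle contradicts Lemma 1(a).

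(b) If $y$ has shift $\theta$, then $t(f)^{\mathrm T}(y-f)\ge\theta\tau(f)\ge0$. Apply Lemma 1(a).

(c) The possible shifts form a closed interval that is bounded below. Let $-\theta\le0$ be its least element. Withdraw $\theta$ units from each bundle in $C$. Take them first from used links of constant time, and then from the other used links at rates that keep their times equal. The result is balanced and admits no negative shift, so (b) applies. □

**Proposition 6 (Tractability of Thin Subnetworks).** *Let $H$ be thin, and let $\mu$ be the number of exempt links that lie in bundles of size at least two. Then* [MPEC-$U$] *can be solved, and stationarity can be tested, in time $2^\mu$ times a polynomial in the input size. If $\mu=0$, then $T^*=\min_FT$.*

**Proof.** The balanced flows form a union of at most $2^\mu$ polyhedra. Each is obtained by choosing, in every bundle, the links that may be used and requiring them to be fastest. We can thus minimize $T$ over the balanced flows by convex quadratic programming, which is polynomial (Kozlov et al. 1979).

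Let $f$ be a minimizer. If $\tau(f)>0$ and $f$ admitted a negative shift, we would have $T(f^\downarrow)<T(f)$. So $f$ is enforceable by Lemma 5(b), and optimal by Lemma 5(a). Linear programming yields the tolls. If $\mu=0$, every flow is balanced.

Now let $(\beta,f)$ be feasible and $u:=t(f)+\beta$. We claim that it is stationary if and only if $f$ locally minimizes $T$ over the *balanced* flows in $F(u)$. By (2), this claim completes the proof. Sufficiency follows from Lemmas 1(b) and 5(a).

For necessity, let balanced flows $f'\in F(u)$ tend to $f$ with $T(f')<T(f)$. We replace them by enforceable flows with the same properties. If $\tau(f')=0$, then $f'$ is already enforceable. Otherwise take $f'^\downarrow$, with shift $-\theta$. It satisfies $T(f'^\downarrow)\le T(f')$. Since $u=t(f)$ on $U$,

$$0\le u^{\mathrm T}(f'^\downarrow-f')\le-\theta\tau(f)\le0.$$

Hence $f'^\downarrow\in F(u)$ and $\theta\tau(f)=0$.

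If $\tau(f)>0$, then $\theta=0$. If $\tau(f)=0$, choose $B\in C$ with $\tau_B(f')>0$. No link of $B$ has identically zero time, so each has positive time when it is used. As $f$ is balanced and $\tau_B(f)=0$, this forces $f(B)=0$. Thus $\theta\le f'(B)\to0$. In both cases $f'^\downarrow\to f$, and Lemma 1(b) shows that $(\beta,f)$ is not stationary. □

## 5. Subnetworks That Are Not Thin

### 5.1. A Core Network

Fix a subnetwork $H$ that is not thin, let $L$ be its number of links, and let $\varepsilon\ge0$. We extend $H$ by tollable links to a *core network* with two origins, $p$ and $o$.

Two links of $H$ are distinguished. The link $e=(s,v)$ has time $f_e$, and the link $g=(s',w)$ has time $1+L\varepsilon$. Some links will be designated *free*, with time zero, and some will be *$\varepsilon$-links*, with time $\varepsilon$. All remaining links of $H$ have time $2$. These remaining links and $g$ are called *slow*.

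*The case (I).* The cycle has a node $s$ that both of its incident cycle links leave. Let these be $e$ and $g$, and put $p:=s':=s$. Let $Q$ be the rest of the cycle, traversed from $w$ to $v$. Since $v\ne w$, we can assign the names so that $Q$ is not a directed path from $v$ to $w$.

The forward links of $Q$ are free, and its backward links are $\varepsilon$-links. Add a node $o$, with a free link to each node of $Q$ that is not the head of a forward link. The *core routes* are the free routes from $o$ to the nodes of $Q$.

*The case (II).* Choose $s$ on the first cycle and $s'$ on the second, taking $s=s'$ to be the common node if there is one. Let $e$ and $g$ be the links that leave these nodes on the respective cycles. The other links of the first cycle are $\varepsilon$-links, and those of the second are free.

Add nodes $o,p,z$ and free links $(o,v),(o,w),(p,s),(s,z)$. If $s'\ne s$, add also a free link $(s',z)$ and an $\varepsilon$-link $(p,s')$. The *core routes* are the free routes from $o$ to $v$, from $o$ to $z$, and from $p$ to $z$.

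In both cases, the following properties are immediate from the construction.

**(P1)** Each core route is the only free route between its ends. One of them leads from $o$ to $v$. No link enters $o$.

**(P2)** Without slow links, $w$ cannot be reached from $p$ or from $v$, and there is exactly one route from $p$ to $v$. That route consists of $e$ and free links. There is also a route from $p$ to $w$ consisting of $g$ and at most one free link or $\varepsilon$-link.

We shall complete the core by tollable links in two different ways. Both times, links leave the core only at $v$, $w$ and $o$, and no route leaves the core and returns to it. There will be a *main* OD pair $(p,q)$ of demand one, with $q$ outside the core. By (P1) and (P2), every main route contains $e$ or a slow link.

Write $\pi(j):=\operatorname{dist}(o,j)$. The next lemma allows for a small increase of the times specified above.

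**Lemma 7 (Separation of Routes).** *Let $(\beta,f)$ be feasible with $T(f)<1$, and suppose that the core routes are shortest under $u:=t(f)+\beta$. Suppose also that the times at $f$ exceed the specified ones by nonnegative amounts of sum at most $\varepsilon$. Then there is a route $P$ from $w$ to $q$ such that*

$$\pi(w)+u(P[w,j])<\pi(v)+\operatorname{dist}(v,j)\quad\text{for every node $j$ of $P$}.\tag{3}$$

*In particular, $P$ avoids $v$, and it avoids all nodes that follow $v$ on a shortest route from $o$.*

**Proof.** Let $E$ be the set of $\varepsilon$-links in $H$. We first show that

$$\operatorname{dist}(p,s)-\operatorname{dist}(p,s')\le\pi(v)-\pi(w)+u(E).\tag{4}$$

In case (I), the left side is zero. Each forward link of $Q$ lies on a core route, so $\pi$ does not decrease along it. When a backward link $a$ is traversed against its direction, $\pi$ decreases by at most $u_a$. This gives (4).

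In case (II) with $s\ne s'$, the two core routes to $z$ give

$$\operatorname{dist}(p,s)+u(s,z)\le\operatorname{dist}(p,s')+u(s',z),\qquad \pi(s')+u(s',z)\le\pi(s)+u(s,z).$$

Hence the left side of (4) is at most $\pi(s)-\pi(s')$, which is also true if $s=s'$. Moreover, $\pi(s)\le\pi(v)+u(E)$ and $\pi(s')\ge\pi(w)$. Again (4) follows.

Put $x:=f_e$. Then $x^2\le T(f)<1$. If no used main route contained $g$, at least $1-x$ units would pass through links of time at least $2$. This would give $T(f)\ge x^2+2(1-x)\ge1$. So some used main route contains $g$; let $P$ be its part from $w$ on. For each node $j$ of $P$,

$$\operatorname{dist}(p,s')+u_g+u(P[w,j])=\operatorname{dist}(p,j)\le\operatorname{dist}(p,s)+u_e+\operatorname{dist}(v,j).$$

Since $u_e+u(E)\le x+(L-1)\varepsilon+\varepsilon<u_g$, this inequality and (4) yield (3).

Finally, the left side of (3) is at least $\pi(j)$, which proves the last assertion. □

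### 5.2. Testing Stationarity

**Proposition 8 (Hardness of the Stationarity Test).** *Let $H$ be fixed and not thin. It is coNP-complete to decide whether a given feasible pair is stationary. This holds even for pairs with $\beta=0$ and, if $H$ has no directed cycle, for acyclic networks.*

**Proof.** Membership in coNP was shown in §3.2. We reduce from 3SAT. Let the variables be numbered $1,\dots,n$, and let clause $i$ have the literals $\ell_{i1},\ell_{i2},\ell_{i3}$, of distinct variables in increasing order.

*The network.* Take the core with $\varepsilon=0$. All further links have time zero.

Form a *chain* with nodes $c_0,\dots,c_n$ and one node for each literal. For each literal $\ell$ of variable $k$, it has the links $(c_{k-1},\ell)$ and $(\ell,c_k)$. Add nodes $q,\omega$ and links $(w,c_0),(c_n,q),(v,q),(v,\omega)$.

For each clause $i$, put $\ell_{i4}:=q$, $m_{i4}:=v$ and $o_{i1}:=o$, and add:

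- for $r=1,2,3$, a node $m_{ir}$ with links to $\ell_{ir}$ and to $\omega$;
- the link $(o,m_{i1})$;
- for $r=2,3,4$, a node $o_{ir}$ with links to $m_{i,r-1}$ and to $m_{ir}$.

The network is acyclic if $H$ is. Let $f^0$ send one unit along each of the following *listed routes*, which also define the demands:

- the main route $R_0$ through $e$ and $(v,q)$ that has no slow link;
- each core route;
- the core route from $o$ to $v$, extended by $(v,\omega)$;
- $o_{ir}\to m_{ir}\to\ell_{ir}$, for all $i$ and $r=1,\dots,4$;
- $o_{ir}\to m_{i,r-1}\to\omega$, for all $i$ and $r=2,3,4$.

The route $R_0$ has time one, and no main route is faster. The other listed routes have time zero. Thus $(0,f^0)$ is feasible and $T(f^0)=1$. We show that this pair is stationary exactly when the formula is unsatisfiable.

*An unsatisfiable formula.* Suppose that there are feasible pairs $(\beta,f)$ arbitrarily close to $(0,f^0)$ with $T(f)<1$. Take one close enough for (1) to apply, and put $u:=t(f)+\beta$. Then $f^0\in F(u)$, so every listed route is shortest under $u$.

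The route $P$ of Lemma 7 avoids $v$, and hence runs along the chain. Declare the literals on $P$ false. Some clause $i$ then has all three of its literals on $P$. We drop the index $i$ and put

$$h_r:=u(m_r,\ell_r)-u(m_r,\omega),\qquad r=1,\dots,4.$$

For $r=2,3,4$, the two listed routes from $o_r$ give

$$\begin{aligned}u(o_r,m_r)+u(m_r,\ell_r)&\le u(o_r,m_{r-1})+u(m_{r-1},\ell_{r-1})+u(P[\ell_{r-1},\ell_r]),\\u(o_r,m_{r-1})+u(m_{r-1},\omega)&\le u(o_r,m_r)+u(m_r,\omega).\end{aligned}$$

Their sum is

$$h_r-h_{r-1}\le u(P[\ell_{r-1},\ell_r]).\tag{5}$$

Similarly, the listed routes from $o$ to $\ell_1$ and to $\omega$ give

$$u(o,m_1)+u(m_1,\ell_1)\le\pi(w)+u(P[w,\ell_1]),\qquad\pi(v)+u(v,\omega)\le u(o,m_1)+u(m_1,\omega),$$

so that

$$h_1+\pi(v)+u(v,\omega)\le\pi(w)+u(P[w,\ell_1]).\tag{6}$$

Add (6) to the three inequalities (5). Since $h_4=u(v,q)-u(v,\omega)$, we obtain

$$\pi(v)+u(v,q)\le\pi(w)+u(P).$$

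This contradicts (3) at $j=q$. Hence $(0,f^0)$ is locally optimal.

*A satisfiable formula.* Fix a satisfying assignment and let $0<\theta\le\frac12$. Let $R_1$ be the main route that reaches $w$ as in (P2) and then follows the false literals of the chain. Move $\theta$ units from $R_0$ to $R_1$. Charge the toll $\theta$ on the following links, and no toll elsewhere:

- each chain link that enters a true literal;
- each link $(m_{ir},\ell_{ir})$, $r\le3$, for which one of $\ell_{i1},\dots,\ell_{ir}$ is true;
- the link $(v,q)$.

All costs are nonnegative. Both $R_0$ and $R_1$ cost one, and every main route other than $R_0$ contains a slow link. The remaining listed routes cost zero, except for the routes $o_{ir}\to m_{ir}\to\ell_{ir}$ whose last link is tolled. These cost $\theta$, and we check that they are shortest.

If $r\le3$ and $\ell_{ir}$ is true, every link that enters $\ell_{ir}$ is tolled. Otherwise $r\ge2$, and $(m_{i,r-1},\ell_{i,r-1})$ is tolled as well; for $r=4$ this holds because clause $i$ is satisfied. A route from $o_{ir}$ to $\ell_{ir}$ must then use one of these two tolled links, or else pass from $v$ to $w$. By (P2), the latter requires a slow link.

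The new pair is therefore feasible. It tends to $(0,f^0)$ as $\theta\downarrow0$, and its objective value is $(1-\theta)^2+\theta<1$. Hence $(0,f^0)$ is not stationary. □

### 5.3. Approximating the Optimal Value

We use the following problem.

**[LINK]** Given a directed graph $D$, distinct nodes $c,c',b$, and a nonempty node set $Z$ reachable from $b$, is there a route $P^*$ from $c$ to $c'$ such that all of $Z$ is reachable from $b$ after the nodes of $P^*$ are deleted?

For $|Z|=1$, this is the directed two disjoint paths problem, which is NP-complete (Fortune et al. 1980).

It is also NP-complete for acyclic $D$. Take the chain of §5.2, with $c=c_0$ and $c'=c_n$. Add a link from $b$ to each literal, and a node of $Z$ for each clause, with links from its three literals. The solutions $P^*$ are the routes through the false literals of satisfying assignments.

**Proposition 9 (Hardness of Approximation).** *Let $H$ be fixed and not thin, and let $0<\eta<\frac14$. It is NP-hard to distinguish instances with $T^*\le\frac34+\eta$ from instances with $T^*\ge1$. This holds with two origins and positive, strictly increasing travel times and, if $H$ has no directed cycle, on acyclic networks. For the triangle of Example 3, it also holds with two OD pairs on general networks.*

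**Proof.** Put $\varepsilon:=\eta/(L+5)$, where we may take $\eta$ rational. Attach an instance of [LINK] to the core, with all links of $D$ free. Add the node $q$, an $\varepsilon$-link $(w,c)$, and free links $(v,b),(v,q),(c',q)$. The network is acyclic if $H$ and $D$ are.

Besides the main pair, there are *heavy* OD pairs of demand $1+1/\varepsilon$. These are the pairs of ends of the core routes and the pairs $(o,j)$, $j\in Z$.

Let $N$ be the number of links and $\Delta$ the total demand. Add $\nu(1+f_a)$ to every travel time, where $\nu:=(\varepsilon/(2N\Delta))^2$. Equilibrium link flows are then unique. The added times sum to at most $\varepsilon/\Delta$ in either of two situations:

- $T(f)<1$, since then $\nu f_a^2<1$;
- $f$ contains no cyclic flow, since then $f_a\le\Delta$.

*Suppose that some feasible pair has $T(f)<1$.* Then $f_e<1$. Each heavy pair uses a free route, for otherwise at least $1/\varepsilon$ of its units would avoid $e$ and pass through a link of time at least $\varepsilon$.

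By (P1), the core routes are therefore shortest. Further, each $j\in Z$ is reached from $o$ by a shortest route that enters $D$ through $(v,b)$. The route $P$ of Lemma 7 avoids $v$, so it crosses $D$ from $c$ to $c'$. It also avoids the parts in $D$ of the shortest routes just mentioned. Hence [LINK] has a solution.

*Suppose that $P^*$ solves* [LINK]. Charge the toll $1$ on every link of $D$ that enters a node of $P^*$ without being a link of $P^*$. Charge $\frac12-\varepsilon$ on $(v,q)$. Let $f$ be the equilibrium, with costs $u$, and put $x:=f_e$. All costs are positive, so $f$ contains no cyclic flow.

Each heavy pair has an untolled free route, and thus an equilibrium cost of at most $\varepsilon/\Delta$. The main pair has a route through $g$ and $P^*$ of cost at most $1+(L+3)\varepsilon<\frac32$.

Let $R_0$ be the main route through $e$ and $(v,q)$ that has no slow link. It costs at most $x+\frac12$. Every other main route contains a slow link or a link with toll $1$. If $x<\frac12$, then $R_0$ is the only shortest main route, which gives $x\ge1$, a contradiction. Hence $x\ge\frac12$.

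By the cost bounds above, no route other than $R_0$ can then carry flow over $e$. So at least $\frac12$ unit pays the toll on $(v,q)$, and

$$T(f)=u^{\mathrm T}f-\beta^{\mathrm T}f\le1+(L+4)\varepsilon-\tfrac12\big(\tfrac12-\varepsilon\big)\le\tfrac34+\eta.$$

For the triangle, the core routes are initial parts of every free route from $o$ to $Z$. Their OD pairs can therefore be omitted, and $|Z|=1$ leaves two OD pairs. □

## 6. The Classification

### 6.1. Classification Theorem

Propositions 6, 8 and 9 combine to give the main result.

**Theorem 10 (Classification of Exempt Subnetworks).** *Fix a directed graph $H$ without loops. Consider the instances of* [MPEC-$U$] *whose exempt subnetwork is a copy of $H$, with affine travel times having nonnegative coefficients and with tolls of either sign.*

(a) *If $H$ is thin, an optimal solution can be computed, and stationarity can be tested, in polynomial time.*

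(b) *If $H$ is not thin, testing stationarity is coNP-complete. Moreover, it is NP-hard to approximate $T^*$ within any constant factor smaller than $4/3$, which is the factor guaranteed by zero tolls.*

Thus, unless P = NP, no polynomial-time procedure for a non-thin $H$ can always either certify stationarity or return a descent direction. In particular, no reformulation of the model can make this step polynomial.

For $H$ without parallel links, the same boundary determines whether exemptions cost anything. If $H$ is thin, then $T^*=\min_FT$ by Proposition 6. If it is not, apply the construction of §5.3 to an unsatisfiable formula, so that $T^*\ge1$. Splitting the main demand equally between $R_0$ and a route through $g$ and the chain, with the heavy pairs on free routes, gives $\min_FT\le\frac34+\eta$. The ratio $T^*/\min_FT$ thus comes arbitrarily close to its upper bound $4/3$.

### 6.2. Comparison with Previous Work

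For $U=\varnothing$, marginal cost tolls are optimal (Beckmann et al. 1956), and a polynomial stationarity test follows from the normal cone calculus of Dontchev and Rockafellar (1996). Lemma 1(a) is the familiar interpretation of tolls as multipliers (see Larsson and Patriksson 1998). The invariance of equilibria under tensions, used in §4.1, is also classical.

The closest earlier complexity result is that of Hoefer et al. (2008). They prove that optimal taxation of a subnetwork is NP-hard for two commodities and linear travel times, with the taxable set as part of the input. They also solve the case of parallel links. Harks et al. (2015) analyze parallel links and give algorithms for general networks, and Jelinek et al. (2014) treat bounded tolls and heterogeneous users. We know of no earlier classification by the exempt subnetwork, and of no earlier hardness result in which that subnetwork is fixed.

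Checking local optimality is known to be hard for general linear bilevel programs (Vicente et al. 1994). The method of Nurkanović and Leyffer (2025) accordingly certifies stationarity by solving a linear program with complementarity constraints. Proposition 8 shows that such a combinatorial step is unavoidable, unless P = NP, already when three components of an otherwise free toll vector are set to zero.

Several ideas are borrowed. Classification by a fixed pattern graph follows Fortune et al. (1980), and the chain of literals goes back to Even et al. (1976). Roughgarden (2006) used disjoint paths to show that the factor $4/3$ is optimal for link deletion. Cole et al. (2006) proved a corresponding result for taxes that count as costs. The new elements here are the notion of thinness, the core network that handles every obstruction, and the telescoping construction behind (5) and (6).

## 7. Extensions and Further Research

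### 7.1. A Single Origin

The two origins in Proposition 9 cannot be reduced to one, unless P = NP. Let $\kappa$ be the cyclomatic number of $H$, that is, the dimension of its space of circulations.

**Proposition 11 (A Single Origin).** *If all OD pairs have the same origin, then* [MPEC-$U$] *can be solved, and stationarity can be tested, in time $(|U|+1)^\kappa$ times a polynomial in the input size. Computing $T^*$ is W[1]-hard with respect to $\kappa$, even on acyclic networks with one origin.*

**Proof.** By flow decomposition, $F=\{f\ge0\mid Af=\sum_kd_k\}$. Hence $f\in F(u)$ if and only if $u$ is a tension plus a nonnegative vector that vanishes on the used links. Let the $\kappa$ rows of a matrix $M$ form a basis of the circulations in $H$. Then $f\in F$ is enforceable if and only if there is a vector $\rho$ on $U$ with

$$M\rho=Mt_U(f),\qquad\rho\ge0,\qquad\rho_af_a=0\quad(a\in U).\tag{7}$$

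A basic solution of (7) has at most $\kappa$ nonzero entries. Enumerating their positions expresses the enforceable flows as a union of at most $(|U|+1)^\kappa$ polyhedra. Convex quadratic programming, Lemma 1(b) and (2) give the first assertion.

For the second, we are given $\kappa$ lists of positive integers $d_{i1},\dots,d_{in}$ and a positive integer $S$. The question is whether one number can be chosen from each list so that the sum is $S$. This is the list form of $\kappa$-SUM, which is W[1]-hard (Downey and Fellows 1995, Abboud et al. 2014). Put

$$\Delta:=\sum_{i,j}d_{ij},\qquad W:=2S\Delta,\qquad\Gamma:=W+2\Delta,\qquad K:=16(\kappa W+n\Gamma).$$

The network has an origin $o$ and a link $(o,h)$ whose time equals its flow. For each list $i$ and each $j=0,\dots,n$, it has nodes $m_{ij},b_{ij}$ and a link $(o,m_{ij})$ of time zero. The exempt links are the *forward* links $(m_{ij},b_{ij})$ and the *backward* links $(m_{i,j+1},b_{ij})$, with $j+1$ taken modulo $n+1$. They form $\kappa$ disjoint cycles. The remaining data are as follows.

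- Node $b_{i0}$ has demand one. Its forward link has time $K$, and its backward link has time $Kx_i$, where $x_i$ is the flow on that link.
- Node $b_{ij}$, $j\ge1$, has demand $d_{ij}$. Its forward link has time zero, and its backward link has time $\Gamma$. It is also entered by a tollable link $(h,b_{ij})$ of time $W/d_{ij}-2S\in[0,W]$.

Serving $b_{i0}$ costs $\frac34K+K(x_i-\frac12)^2$. Put $T_0:=\frac34\kappa K+\kappa W-S^2$, and consider an enforceable flow with $T\le T_0$. Then $x_i<\frac34$ for all $i$, so the forward link to $b_{i0}$ is used.

If all forward links of cycle $i$ were used, (7) would give $K\le Kx_i+n\Gamma$, which is impossible. So the forward link to some $b_{ij_i}$, $j_i\ge1$, is unused. Put $\sigma:=\sum_id_{ij_i}$. The marginal cost of sending these demands through $h$ is at most $2\Delta+W=\Gamma$, so using their backward links instead saves nothing. It follows that

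$$T\ge\tfrac34\kappa K+\sigma^2+\sum_i(W-2Sd_{ij_i})=T_0+(\sigma-S)^2.$$

Hence $\sigma=S$.

Conversely, suppose that the numbers $d_{ij_i}$ sum to $S$. Put $x_i=\frac12$, send the chosen demands through $h$, and send the other demands $d_{ij}$ over their forward links. This flow has $T=T_0$. It satisfies (7) with $\rho=K/2-n\Gamma$ on the chosen forward links and $\rho=0$ elsewhere. Thus $T^*\le T_0$ exactly when the lists admit the sum $S$. □

### 7.2. Nonnegative Tolls

The positive results depend on the availability of subsidies.

**Corollary 12 (Nonnegative Tolls).** *Add the constraint $\beta\ge0$ to* [MPEC-$U$]. *Then, for every fixed $H$ with at least one link, testing stationarity is coNP-hard, and it is NP-hard to approximate $T^*$ within any constant factor smaller than $4/3$.*

**Proof.** Choose a link $e=(s,v)$ of $H$, and add a new node $w$ with tollable links $g=(s,w)$ and $(w,v)$. Build the core of case (I) on this triangle, counting the two new links in $L$. Lemma 7 needs only the lower bounds $u_g\ge1+L\varepsilon$ and $u(w,v)\ge0$ on their costs, and these follow from $\beta\ge0$. All tolls constructed in Propositions 8 and 9 are nonnegative, so both reductions apply. □

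### 7.3. Further Research

The reduction in Proposition 8 uses links of zero travel time and a number of origins that grows with the formula. We do not know whether the test remains hard with two origins. It would also be useful to have the corresponding classification for elastic demands, where a tension can change the demand and the argument of §4.1 no longer applies.

## References

Abboud, A., K. Lewi, R. Williams. 2014. Losing weight by gaining edges. *Proc. 22nd European Sympos. Algorithms*, 1–12.

Beckmann, M., C. B. McGuire, C. B. Winsten. 1956. *Studies in the Economics of Transportation*. Yale University Press, New Haven, CT.

Cole, R., Y. Dodis, T. Roughgarden. 2006. How much can taxes help selfish routing? *J. Comput. System Sci.* **72** 444–467.

Dontchev, A. L., R. T. Rockafellar. 1996. Characterizations of strong regularity for variational inequalities over polyhedral convex sets. *SIAM J. Optim.* **6** 1087–1105.

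Downey, R. G., M. R. Fellows. 1995. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoret. Comput. Sci.* **141** 109–131.

Even, S., A. Itai, A. Shamir. 1976. On the complexity of timetable and multicommodity flow problems. *SIAM J. Comput.* **5** 691–703.

Fortune, S., J. Hopcroft, J. Wyllie. 1980. The directed subgraph homeomorphism problem. *Theoret. Comput. Sci.* **10** 111–121.

Harks, T., I. Kleinert, M. Klimm, R. H. Möhring. 2015. Computing network tolls with support constraints. *Networks* **65** 262–285.

Hoefer, M., L. Olbrich, A. Skopalik. 2008. Taxing subnetworks. *Proc. 4th Internat. Workshop Internet and Network Economics*, 286–294.

Hoffman, A. J. 1952. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49** 263–265.

Jelinek, T., M. Klaas, G. Schäfer. 2014. Computing optimal tolls with arc restrictions and heterogeneous players. *Proc. 31st Sympos. Theoretical Aspects of Computer Science*, 433–444.

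Kozlov, M. K., S. P. Tarasov, L. G. Khachiyan. 1979. Polynomial solvability of convex quadratic programming. *Soviet Math. Dokl.* **20** 1108–1111.

Larsson, T., M. Patriksson. 1998. Side constrained traffic equilibrium models—Traffic management through link tolls. P. Marcotte, S. Nguyen, eds. *Equilibrium and Advanced Transportation Modelling*. Kluwer, 125–151.

Nurkanović, A., S. Leyffer. 2025. A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. arXiv:2501.13835.

Patriksson, M., R. T. Rockafellar. 2002. A mathematical model and descent algorithm for bilevel traffic management. *Transportation Sci.* **36** 271–291.

Roughgarden, T. 2006. On the severity of Braess's Paradox: Designing networks for selfish users is hard. *J. Comput. System Sci.* **72** 922–953.

Roughgarden, T., É. Tardos. 2002. How bad is selfish routing? *J. ACM* **49** 236–259.

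Vicente, L., G. Savard, J. Júdice. 1994. Descent approaches for quadratic bilevel programming. *J. Optim. Theory Appl.* **81** 379–399.
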